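\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Us}{\mathsf{U}_s}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qp}{\mathcal{Q}_p}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TO}{\mathcal{O}}
\newcommand{\End}{\mathit{end}}
\newcommand{\Mid}{\mathit{mid}}

\title{Reverse Engineering of Temporal Queries:\\
Short Proofs for Empty and Horn Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query-by-example asks whether some query of a given language accepts all
positive and no negative data examples. Fortin, Konev, Ryzhikov, Savateev,
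Wolter and Zakharyaschev established complexity bounds for this problem for
seven fragments of linear temporal logic without negation and disjunction, over
data with unary timestamps. We give a short proof of all their bounds for the
ontology-free case. Hardness is shown directly from SAT, and the upper bounds
for branching until-queries, simple or arbitrarily nested, come from one
recursion on sets of suffixes of the examples. The same arguments yield their
combined and data complexity bounds under Horn ontologies.
\end{abstract}

\section{Introduction}

A user who cannot write a query can often say which data it should accept and
which it should reject. Recovering a query from this information is known as
reverse engineering or, after \citet{Zloof}, \emph{query-by-example} (QBE). For
timestamped data and a class $\Q$ of queries in linear temporal logic (LTL),
\citet{F23} studied the following decision problem.
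\begin{description}
\item[Given:] a pair $E=(E^+,E^-)$ of finite sets of data instances and an
ontology $\TO$, which may be empty.
\item[Problem:] is there a query in $\Q$ that, under $\TO$, is entailed at
time $0$ by every instance in $E^+$ and by no instance in $E^-$?
\end{description}
Such a query is said to \emph{separate} $E$.

\begin{example}\label{ex:log}
A server logs requests ($R$), waiting signals ($W$) and answers ($A$). The
sessions $\{R(1),A(2)\}$ and $\{R(2),W(3),W(4),A(5)\}$ went well, while
$\{R(1),W(2),A(4)\}$ did not. The query $\Diamond(R\land(W\U A))$ explains the
difference: in a good session, the server is never silent between the request
and the answer.
\end{example}

Queries are built from atoms, $\top$ and $\bot$ by means of $\land$ and the
strict until operator $\U$. We use the abbreviations
$\nxt\varphi=\bot\U\varphi$ and $\Diamond\varphi=\top\U\varphi$, and call a
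query \emph{flat} if it has no temporal operators. There are four
\emph{branching} classes, which differ in the permitted left operands of $\U$:
any query in $\Q[\U]$, flat queries in $\Q[\Us]$, $\bot$ and $\top$ in
$\Q[\nxt,\Diamond]$, and only $\top$ in $\Q[\Diamond]$. There are also three
\emph{path} classes. The class $\Qp[\U]$ consists of the queries
\begin{equation}\label{eq:path}
\rho_0\land(\lambda_1\U(\rho_1\land(\lambda_2\U(\dots(\lambda_k\U\rho_k)\dots)))),
\end{equation}
where the $\rho_i$ are conjunctions of atoms, and each $\lambda_i$ is such a
conjunction or $\bot$. Requiring $\lambda_i\in\{\bot,\top\}$ gives
$\Qp[\nxt,\Diamond]$, and requiring $\lambda_i=\top$ gives $\Qp[\Diamond]$.

The central result of \citet[Theorem~5]{F23} is Table~\ref{tab:free}, in which
$\mathsf b+$ and $\mathsf b-$ mean that $E^+$ and $E^-$, respectively, have a
bounded number of members. They also show that this table describes the data
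complexity under Horn ontologies, and obtain Table~\ref{tab:horn} for the
combined complexity.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\hline
class & $\mathsf b+,\mathsf b-$ & $\mathsf b+$ & $\mathsf b-$ or unbounded\\\hline
$\Qp[\Diamond]$, $\Qp[\nxt,\Diamond]$ & in P & NP-complete & NP-complete\\
$\Q[\Diamond]$, $\Q[\nxt,\Diamond]$ & in P & in P & NP-complete\\
$\Qp[\U]$ & NP-complete & NP-complete & NP-complete\\
$\Q[\Us]$ & in P & in P & NP-hard, in \textsc{PSpace}\\
$\Q[\U]$ & in \textsc{PSpace} & in \textsc{PSpace} & in \textsc{PSpace}\\\hline
\end{tabular}
\caption{QBE with the empty ontology (unary timestamps).}\label{tab:free}
\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{c|c}
\hline
$\Qp[\Diamond]$, $\Qp[\nxt,\Diamond]$, $\Q[\Diamond]$, $\Q[\nxt,\Diamond]$
 & \textsc{PSpace}-complete\\
$\Q[\Us]$ & \textsc{PSpace}-hard, in \textsc{ExpTime}\\
$\Qp[\U]$ & \textsc{NExpTime}-hard, in \textsc{ExpSpace}\\
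$\Q[\U]$ & \textsc{PSpace}-hard, in \textsc{2ExpTime}\\\hline
\end{tabular}
\caption{QBE with a Horn ontology in the input, for a bounded or unbounded
number of examples (unary timestamps).}\label{tab:horn}
\end{table}

Our aim is a simpler proof of Table~\ref{tab:free}. The original proof starts
from hardness theorems on subsequences \citep{Fraser} and carries them through
a series of reductions between QBE problems. For the upper bounds with $\U$, it
represents examples by transition systems and embeds the unravelling of their
product. The class $\Q[\U]$ needs a second kind of system, with two colours of
edges and pairs of sets as states. Both kinds are then rebuilt and verified
again for Horn ontologies.

We replace this apparatus by two observations. First, a step of length one
satisfies $\lambda\U\psi$ whatever $\lambda$ is. The left operands can
therefore be almost ignored in a reduction from SAT, and one construction
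serves all three path classes. Second, the relation `every query true in all
words of $S$ is true in $y$' obeys a recursion that copies the truth condition
of $\U$. Its proof takes two paragraphs, and it gives every upper bound for
$\Q[\Us]$ and $\Q[\U]$ in both tables. The four remaining classes are handled
together by leftmost pattern matching.

Sections~\ref{sec:prelim} and~\ref{sec:free} contain the complete proof of
Table~\ref{tab:free}, which assumes only the NP-hardness of SAT.
Section~\ref{sec:horn} derives the Horn results from the same lemmas. We do not
treat the results of \citet{F23} on non-Horn ontologies.

\section{Further Related Work}

The closest later work is that of \citet{J24} and \citet{R26}, which concerns
queries with $\nxt$ and $\Diamond$ only. Both encode separating queries as
paths in a graph built from the examples, and the latter proves NL-completeness
for $\Qp[\Diamond]$ and $\Qp[\nxt,\Diamond]$ with a bounded number of examples.
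Our matching algorithm is a version of this idea. Lemma~\ref{lem:oneneg} adapts
the reduction in \citep[Theorem~21]{J24} so that it also covers $\Q[\Us]$.

From \citet{F23} we keep the depth bound of Lemma~\ref{lem:depth} and the
normal form of Lemma~\ref{lem:chains}; see also \citep{F22}. The words in
Lemma~\ref{lem:twopos} borrow the filler atom and the short initial segment of
their \textsc{NExpTime}-hardness construction. Relating a set of points to a
single point is the device of \citet{KR} for logics without disjunction, and
Lemma~\ref{lem:rec} combines it with the until move of the game of \citet{EW}.
Canonical models of Horn ontologies and their periodicity are known from
\citep{A21}; we include a proof of what we need. Separation by formulas of
bounded size, a different problem, is studied by \citet{FL} and \citet{MFL}.

\section{Preliminaries}\label{sec:prelim}

A \emph{word} is an infinite sequence $x=x(0)x(1)\dots$ of sets of atoms, its
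\emph{letters}. We write $x[i]$ for the suffix $x(i)x(i+1)\dots$, and
understand $\subseteq$ and $\cap$ on words letterwise. Where a word is
expected, a finite sequence of letters is padded with $\emptyset^\omega$. We
identify a conjunction of atoms with the set of these atoms, so $\top$ is
$\emptyset$.

An atom $A$ is true in $x$ if $A\in x(0)$. We have $x\models\varphi\U\psi$ if
there is $j\ge1$, called a \emph{witness}, such that $x[j]\models\psi$ and
$x[i]\models\varphi$ for $0<i<j$. A query is \emph{valid} if it is true in all
words. Its \emph{depth} is the nesting depth of $\U$. Queries are
\emph{monotone}: $x\models\varkappa$ and $x\subseteq y$ imply
$y\models\varkappa$. In particular, a query true in $\emptyset^\omega$ is
valid.

A \emph{data instance} $\D$ is a finite set of facts $A(i)$, with the
timestamps $i\in\mathbb N$ written in unary. We identify it with the word whose
letter at $i$ is $\{A\mid A(i)\in\D\}$. Without an ontology, $\D$ entails
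$\varkappa$ if $\varkappa$ is true in all words containing $\D$. By
monotonicity, this just means $\D\models\varkappa$. We denote by $e$ the number
of examples in $E$ and by $p$ the number of positive ones. We assume $p\ge1$,
since otherwise a fresh atom separates $E$.

\begin{lemma}\label{lem:depth}
Let $\varkappa\in\Q[\Us]$ be true in a word $x$ with $x(i)=\emptyset$ for all
$i>n$. Then every subquery $\lambda\U\psi$ in the scope of $n$ or more temporal
operators is valid. Hence $\varkappa$ can be truncated to an equivalent query
of depth at most $n$.
\end{lemma}
\begin{proof}
The subquery is reached through conjunctions and right operands only, so it is
true in some $x[i]$ with $i\ge n$. Its truth does not depend on the first
letter of $x[i]$, so it is true in $\emptyset^\omega$.
\end{proof}

For $N\ge1$, call an example set of words \emph{$N$-periodic} if $x[2N]=x[N]$
for every example $x$. Let $X$ be the set of all suffixes of the examples. Then
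$|X|\le 2eN$, every word in $X$ has period $N$ from position $N$ on, and least
witnesses in words of $X$ are at most $2N$. For data instances, we take $N$ to
be the largest timestamp plus one, so that $x[N]=\emptyset^\omega$.

\section{QBE without Ontologies}\label{sec:free}

\begin{theorem}[\citealp{F23}]\label{thm:main}
With the empty ontology and unary timestamps, QBE satisfies all the bounds in
Table~\ref{tab:free}. In the lower bounds, $\mathsf b+$ can be taken to mean
two positive examples and $\mathsf b-$ one negative example.
\end{theorem}

The proof occupies the rest of this section.

\paragraph{Lower bounds.}
Let $\Phi$ be a CNF with variables $v_1,\dots,v_n$ and clauses $c_1,\dots,c_m$,
where $n,m\ge1$. Take atoms $T$ and $F$ for the truth values, and a filler atom
$G$. Put $V=\{T,F\}$. Let $w_j$ be the sequence of $n$ letters whose $i$th
letter consists of the values of $v_i$ that make no literal of $c_j$ true.
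Thus an assignment $a=\{a_1\}\dots\{a_n\}$ satisfies $c_j$ iff
$a\not\subseteq w_j$. Define
\[
P=\emptyset\,V^n,\qquad
P'=\emptyset\,\emptyset\,(\{T,G\}\{F,G\})^n,\qquad
M=\emptyset\,\emptyset\,V^{n-1}\,\emptyset\,w_1\,\emptyset\,w_2\dots\emptyset\,w_m.
\]

\begin{lemma}\label{lem:twopos}
Each of the following is equivalent to the satisfiability of $\Phi$:
\begin{itemize}
\item[$(i)$] $(\{P,P'\},\{\emptyset w_1,\dots,\emptyset w_m\})$ is
$\Q$-separable, where $\Q$ is any one of the three path classes;
\item[$(ii)$] $(\{P,P'\},\{M\})$ is $\Qp[\U]$-separable.
\end{itemize}
\end{lemma}
\begin{proof}
Let $a$ satisfy $\Phi$. For $\lambda\in\{\top,G\}$, the query
\[
\Diamond(a_1\land(\lambda\U(a_2\land\dots\land(\lambda\U a_n))))
\]
is true in $P$ and $P'$. For $\lambda=\top$, it is false in $\emptyset w_j$,
since the $a_i$ would have to occur at positions $1,\dots,n$. For $\lambda=G$,
it is false in $M$: as $G$ does not occur in $M$, the $a_i$ would have to occur
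in $n$ consecutive nonempty letters, and such letters form some $w_j$.

Conversely, let a query \eqref{eq:path} separate either example set. Since
$\lambda\U\top$ is valid, we may assume $\rho_k\ne\emptyset$. Each $\rho_i$ is
contained in a letter of $P$ and in a letter of $P'$, so $\rho_i\subseteq V$
and $|\rho_i|\le1$. Truth in $P$ also gives $\rho_0=\emptyset$ and
$1\le k\le n$. Thus $u=\rho_1\dots\rho_k$ is a partial assignment, and it
suffices to show that $u\not\subseteq w_j$ for every $j$.

In case $(i)$, $u\subseteq w_j$ would make the query true in $\emptyset w_j$,
with all witnesses equal to $1$. In case $(ii)$, the same reasoning gives
$u\not\subseteq\emptyset V^{n-1}$, so $\rho_1\ne\emptyset$. As
$P'(1)=\emptyset$, truth in $P'$ now forces $\lambda_1=\top$. Hence
$u\subseteq w_j$ would make the query true in $M$, with the first witness at
the start of $w_j$ and the others equal to $1$.
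\end{proof}

For the next lemma, we regard the $2n$ literals as atoms. Let $L$ be the set of
all of them, and view clauses as subsets of $L$.

\begin{lemma}\label{lem:oneneg}
Let $\Qp[\Diamond]\subseteq\Q\subseteq\Q[\Us]$. Then $\Phi$ is satisfiable iff
a $\Q$-query separates the positive examples $\emptyset L$ and
$P_i=\emptyset\,\emptyset\,(L\setminus\{v_i\})(L\setminus\{\neg v_i\})$, for
$1\le i\le n$, from the negative example
$\emptyset\,(L\setminus c_1)\dots(L\setminus c_m)$.
\end{lemma}
\begin{proof}
For nonempty $\alpha\subseteq L$, the query $\Diamond\alpha$ is true in all
positive examples iff $\alpha$ has no complementary literals. It is false in
the negative example iff $\alpha$ meets every clause. So it suffices to obtain
a separator of this form from an arbitrary one.

By Lemma~\ref{lem:depth} for $\emptyset L$, we may assume that the separator
has depth at most $1$. As there is only one negative example, one of its
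conjuncts also separates. All examples begin with $\emptyset$, so this conjunct
is $\lambda\U\alpha$ with flat $\lambda$ and $\alpha$. It is true in
$\emptyset L$ but not valid, so $\alpha$ amounts to a nonempty subset of $L$.
Its witness in $P_1$ is then at least $2$. Hence $\lambda$ is true at an empty
letter and is equivalent to $\top$.
\end{proof}

These two lemmas give all the lower bounds in Table~\ref{tab:free}.

\paragraph{$\nxt\Diamond$-queries.}
Let $\Q$ be one of $\Qp[\Diamond]$, $\Qp[\nxt,\Diamond]$, $\Q[\Diamond]$ and
$\Q[\nxt,\Diamond]$. A \emph{block} is a sequence $u=\rho_0\dots\rho_r$ of
finite sets of atoms, read as the query $\bigwedge_i\nxt^i\rho_i$. If $\Q$
lacks $\nxt$, we require $r=0$. Put $d(u)=r$ if $\Q$ is a path class and
$d(u)=0$ if it is branching. A \emph{chain} is a query
\begin{equation}\label{eq:chain}
u_0\land\nxt^{d(u_0)}\Diamond\bigl(u_1\land\nxt^{d(u_1)}\Diamond(\dots\Diamond u_k)\bigr)
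\end{equation}
with blocks $u_0,\dots,u_k$, where $k\ge0$.

\begin{lemma}\label{lem:chains}
If $\Q$ is a path class, then $E$ is $\Q$-separable iff a chain separates it.
If $\Q$ is branching, then $E$ is $\Q$-separable iff, for every $y\in E^-$, a
chain separates $(E^+,\{y\})$.
\end{lemma}
\begin{proof}
Cutting a path query at its diamonds shows that, for a path class, chains and
$\Q$-queries are the same up to equivalence.

A branching class contains all conjunctions of chains. Conversely, a $\Q$-query
with $\bot$ as a conjunct or right operand is unsatisfiable and cannot
separate. Every other $\Q$-query is equivalent to some
$u\land\bigwedge_{i\in I}\Diamond\varkappa_i$, with a block $u$ and chains
$\varkappa_i$, and so to a conjunction of chains. This follows by induction.
For $\land$, take the letterwise union of the two leading blocks. For $\nxt$,
which commutes with $\land$ and $\Diamond$, prefix $\emptyset$ to every block.
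For $\Diamond$, the case $I=\emptyset$ is trivial, and otherwise
\[
\textstyle
\Diamond(u\land\bigwedge_{i\in I}\Diamond\varkappa_i)\ \equiv\
\bigwedge_{i\in I}\Diamond(u\land\Diamond\varkappa_i),
\]
because the least of the witnesses on the right is a witness on the left.
\end{proof}

Let $E$ be $N$-periodic. Call a block \emph{common} if it is a prefix, of
length at most $3N$, of $x_1\cap\dots\cap x_p$ for some $x_1,\dots,x_p\in X$.
There are at most $3N|X|^p$ common blocks.

\begin{lemma}\label{lem:common}
If a chain separates an $N$-periodic example set, then so does a chain with the
same number of blocks, all of them common.
\end{lemma}
\begin{proof}
Fix witnesses for the chain in every positive example. Each block is then
matched with $p$ suffixes, one per example. Enlarge it to the equally long
prefix of their intersection. The new chain is true in the positive examples
and implies the old one, so it separates. Now, while some block $u$ is longer
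than $3N$, remove its last $N$ letters. The words of $X$ and their
intersections have period $N$ from position $N$ on. So, for $x\in X$, the
removal changes neither the truth of $u$ in $x$ nor the word $x[d(u)]$.
\end{proof}

For data instances, Lemmas~\ref{lem:depth} and~\ref{lem:common} allow us to use
chains with at most $N$ blocks, all of them common. Such chains have polynomial
size, and queries can be evaluated in polynomial time. Guessing the chains in
Lemma~\ref{lem:chains} therefore gives the NP upper bounds.

For the P upper bounds, observe that if $\nxt^d\Diamond\psi$ is true at some
position, then it is true at all earlier ones. A chain can thus be evaluated by
always taking the leftmost match of the next block. Formally, let
\begin{align*}
x\circ u&=x[d(u)] &&\text{if } x\models u,\\
x\cdot u&=x[j+d(u)] &&\text{for the least } j\ge1 \text{ with } x[j]\models u.
\end{align*}
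If there is no such match, the value is a failure symbol $\dagger$, and we set
${\dagger}\cdot u={\dagger}$. Then \eqref{eq:chain} is true in $x$ iff
$(x\circ u_0)\cdot u_1\cdots u_k\ne{\dagger}$.

The \emph{matching graph} has as vertices the tuples over $X\cup\{\dagger\}$
with one coordinate per example. For each common block $u$, it has a start
vertex, obtained by applying ${}\circ u$ to all examples, and an edge from
every tuple to its coordinatewise image under ${}\cdot u$. By
Lemma~\ref{lem:common}, a chain separates $E$ iff from some start vertex one
can reach a tuple that has $\dagger$ in exactly the negative coordinates. For
bounded $e$, the graph can be built and searched in polynomial time. For the
branching classes, Lemma~\ref{lem:chains} lets us take the negative examples
one at a time, so it is enough to bound $p$.

\paragraph{$\U$-queries.}
By Lemma~\ref{lem:depth}, a $\Qp[\U]$-separator of data instances can be taken
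to have depth less than $N$. Its $\rho_i$ only contain atoms of $E$, and a
$\lambda_i$ with any other atom can be replaced by $\bot$. It then has
polynomial size, which gives the NP upper bound.

Now let $\Q$ be $\Q[\Us]$ or $\Q[\U]$, and let $E$ be $N$-periodic. For
$S\subseteq X$ and $y\in X$, write $S\vdash y$ if every $\Q$-query true
throughout $S$ is true in $y$. As $\Q$ is closed under $\land$,
\[
E\text{ is $\Q$-separable}\quad\text{iff}\quad
E^+\nvdash y\text{ for all }y\in E^-.
\]
Define $\vdash_0$ in the same way using flat queries. Thus $S\vdash_0y$ iff
$S\ne\emptyset$ and $\bigcap_{x\in S}x(0)\subseteq y(0)$.

A \emph{jump} from $S$ is a map $f\colon S\to\{1,\dots,2N\}$. It lands on the
set $\End(f)$ and passes over the set $\Mid(f)$, where
\[
\End(f)=\{x[f(x)]\mid x\in S\},\qquad
\Mid(f)=\{x[i]\mid x\in S,\ 0<i<f(x)\}.
\]
Given a relation $R$ between subsets and elements of $X$, let $R'$ be $R$ if
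$\Q=\Q[\U]$, and $\vdash_0$ if $\Q=\Q[\Us]$. We say that $R$ \emph{supports}
the pair $(S,y)$ if $S\vdash_0y$ and, for every jump $f$ from $S$, there is
$j\in\{1,\dots,2N\}$ such that
\begin{equation}\label{eq:support}
\End(f)\mathrel{R}y[j]\qquad\text{and}\qquad
\Mid(f)\mathrel{R'}y[i]\ \text{ for }0<i<j.
\end{equation}

\begin{lemma}\label{lem:rec}
$(i)$ $S\vdash y$ iff $\vdash$ supports $(S,y)$.
$(ii)$ A relation that supports all of its own pairs is contained in $\vdash$.
\end{lemma}
\begin{proof}
Let $S\vdash y$. Clearly $S\vdash_0y$. Take a jump $f$ from $S$. For every
$z\in X$ with $\End(f)\nvdash z$, choose a $\Q$-query that is true throughout
$\End(f)$ and false in $z$. Let $\psi$ be the conjunction of these finitely
many queries. Construct $\varphi$ in the same way from $\Mid(f)$, using
$\vdash_0$ and flat queries if $\Q=\Q[\Us]$. The $\Q$-query $\varphi\U\psi$ is
true in each $x\in S$, with witness $f(x)$. So it is true in $y$. By the choice
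of $\varphi$ and $\psi$, its least witness $j$ in $y$ satisfies
\eqref{eq:support} for $R={\vdash}$.

Conversely, let $R$ support $(S,y)$, and take a $\Q$-query true throughout $S$.
Its flat conjuncts are true in $y$ because $S\vdash_0y$. For a conjunct
$\varphi\U\psi$, the least witnesses form a jump $f$ such that $\psi$ is true
throughout $\End(f)$ and $\varphi$ throughout $\Mid(f)$. The $j$ in
\eqref{eq:support} is then a witness in $y$, provided that $R$ carries the
truth of $\psi$ from sets to words and $R'$ does so for $\varphi$. In $(i)$,
this proviso holds by definition. In $(ii)$, it holds by induction on the depth
of the query, simultaneously for all pairs in $R$.
\end{proof}

For data instances, read $(i)$ as a recursive procedure for deciding
$E^+\vdash y$. Each recursive call advances all its words by at least one
letter. At recursion depth $N$, they all equal $\emptyset^\omega$, and we
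answer `yes' iff the current set is nonempty. Each level stores only $S$, $y$,
$f$, $j$ and $i$. Hence QBE is in \textsc{PSpace} for both classes.

Alternatively, start with all pairs and keep deleting any pair that the current
relation does not support. By $(i)$, no pair of $\vdash$ is ever deleted. By
$(ii)$, only pairs of $\vdash$ survive. For $\Q[\Us]$, the relation $R$ is only
consulted on the sets $\End(f)$, and $|\End(f)|\le|S|$. So this \emph{deletion
procedure} can be confined to pairs with $|S|\le p$. There are at most
$(|X|+1)^{p+1}$ such pairs, each with at most $(2N)^p$ jumps, which gives
polynomial time for bounded $p$. This completes the proof of
Theorem~\ref{thm:main}.\qed

\section{QBE with Horn Ontologies}\label{sec:horn}

A \emph{Horn ontology} $\TO$ is a finite set of axioms
$C_1\land\dots\land C_k\to C_{k+1}$, where each $C_i$ is an atom or $\bot$
preceded by a possibly empty sequence of operators $\nxt$ and $\Box$. Here
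$x\models\Box C$ if $x[j]\models C$ for all $j\ge1$. This is the language
$\mathit{LTL}^{\Box\nxt}_{\mathit{horn}}$ of \citet{F23}. A \emph{model} of
$\TO$ and $\D$ is a word containing $\D$ all of whose suffixes satisfy the
axioms. A query is entailed if it is true in all models. The \emph{type} of a
word is the set of those subformulas of the $C_i$ in $\TO$ that are true in it.
There are at most $t=2^{|\TO|}$ types.

We use the standard translation of LTL into automata \citep{VW}. The models of
$\TO$ are recognised by a B\"uchi automaton with $2^{O(|\TO|)}$ states, which
can be explored in polynomial space and whose accepting runs record the type of
each suffix. Running it along $\D$ with a position counter, one decides whether
$\TO$ and $\D$ have a model, and whether a given subformula is true at position
$\ell$ in all models. This takes space polynomial in $|\TO|+|\D|+\log(\ell+1)$
and, for fixed $\TO$, time polynomial in $|\D|+\ell$.

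\begin{proposition}\label{prop:can}
If $\TO$ and $\D$ have a model, then they have a least one, $x$. Call $x[i]$ a
\emph{tail} if $i$ exceeds all timestamps in $\D$. Two tails of the same type
are equal, even if they come from different data instances. So $\TO$ has at
most $t$ tails in all.
\end{proposition}
\begin{proof}
A subformula of a $C_i$ is true in the intersection of a nonempty family of
words iff it is true in each of them. Hence the intersection of all models is a
model.

Let tails $x[i]$ and $y[j]$ have the same type. The type at any position is
determined by the letter there and the type at the next position. So
$x(0)\dots x(i-1)\,y[j]$ has the same types as $x$ before position $i$, and is
therefore a model of $\TO$ and $\D$. As $x$ is least, $x[i]\subseteq y[j]$. The
other inclusion is symmetric.
\end{proof}

A negative example without a model makes $E$ inseparable, and a positive one
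can be dropped. By monotonicity, each remaining example can be replaced by its
least model. Its types and letters are computed by the tests above; atoms not
in $\TO$ are read off the data.

Let $h$ be the largest timestamp in $E$ plus one. In each least model, find
positions $h\le i<j\le h+t$ of equal type. Let $N$ be $h+t$ times the least
common multiple of the differences $j-i$. By Proposition~\ref{prop:can}, the
new example set is $N$-periodic, and
\[
N\le(h+t)\cdot\min(t^e,\,t!).
\]
Thus $N$ has polynomially many bits, and $N=O(h)$ for fixed $\TO$.
Lemmas~\ref{lem:chains}--\ref{lem:rec} apply as they stand.

\begin{theorem}[\citealp{F23}]\label{thm:horn}
With a Horn ontology in the input and unary timestamps, QBE satisfies the
bounds in Table~\ref{tab:horn}. The lower bounds need at most two positive
examples and one negative example.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Name a word of $X$ by an example and an offset below $2N$,
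and a common block by $p$ such names and a length. With binary counters, a path
in the matching graph can be guessed edge by edge in polynomial space. By
Savitch's theorem, this settles the first row. As $N$ and $|X|$ are at most
exponential, the deletion procedure takes exponential time for $\Q[\Us]$. For
$\Q[\U]$, it handles $2^{|X|}|X|$ pairs with at most $(2N)^{|X|}$ jumps each,
and so takes doubly exponential time. For $\Qp[\U]$, guess the query
\eqref{eq:path} over the atoms of $\TO$ and $E$ from the inside out, storing
only the subset of $X$ on which the current subquery is true. This needs
exponential space.

\emph{\textsc{PSpace}-hardness.} For a fresh atom $A$, the example set
$(\{\D\cup\{A(0)\}\},\{\D\})$ is separable iff $\TO$ and $\D$ have a model. The
latter problem is \textsc{PSpace}-hard \citep{CL}. Indeed, given a
deterministic polynomial-space machine, take an atom for each cell and each
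possible content, including the state if the head is there. Let $\D$ describe
the initial configuration, update the cells by axioms
$B_1\land B_2\land B_3\to\nxt B$, and let the rejecting state imply $\bot$.

\emph{\textsc{NExpTime}-hardness.} Satisfiability is \textsc{NExpTime}-hard for
a 3CNF $\Phi$ given by a circuit that computes the $j$th clause from $j$ in
binary; see \citep{PY} and \citep[Chapter~20]{Pap}. Let $z$ be one of the words
$P$, $P'$, $M$ for $\Phi$. Choose a polynomially bounded $r\ge2$ such that
$z(\ell)=\emptyset$ for all $\ell\ge2^r-1$. The letter $z(\ell)$ is computable
in polynomial time from the given circuit and the binary code of $\ell$. So we
can construct in polynomial time a circuit of NAND gates that maps an $r$-bit
number $\ell$ to $z(\ell)$ and to the next counter value $\min(\ell+1,2^r-1)$.
Take fresh atoms $g_0,g_1$ for each wire $g$ and, for $a,b\in\{0,1\}$, the
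axioms
\begin{align*}
g_a\land g'_b&\to g''_{1-ab}
 &&\text{for a gate with inputs $g,g'$ and output $g''$},\\
g_1&\to A
 &&\text{if $g$ is the output for $A\in\{T,F,G\}$},\\
g_a&\to\nxt g'_a
 &&\text{if $g$ outputs the next value of the input bit $g'$}.
\end{align*}
Let $\TO$ collect these axioms for all three words, using disjoint sets of
wires. Let $\D_z$ consist of the facts of $z$ at time $1$ and of the input
atoms coding the number $2$ at time $2$.

The least model of $\TO$ and $\D_z$ is $z$ with some wire atoms added at
positions $\ge2$. The proof of Lemma~\ref{lem:twopos}$(ii)$ is unaffected by
these atoms. The separator built there does not mention them. They cannot occur
in the $\rho_i$ of any separator, since the two positive examples share none of
them. Finally, positions $0$ and $1$ of $P'$ remain empty. Hence $\Phi$ is
satisfiable iff $(\{\D_P,\D_{P'}\},\{\D_M\})$ is $\Qp[\U]$-separable under
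$\TO$.
\end{proof}

\begin{theorem}[\citealp{F23}]\label{thm:data}
With unary timestamps, Table~\ref{tab:free} gives the data complexity of QBE
under Horn ontologies: the upper bounds hold for every fixed Horn ontology, and
the lower bounds hold already for the empty one.
\end{theorem}
\begin{proof}
Here $N=O(h)$, so the polynomial-time algorithms are unchanged. The other
arguments used $x[N]=\emptyset^\omega$ in two places. In both, we now use that
$x[N]$ and its suffixes belong to the fixed finite set of tails of $\TO$.

In the \textsc{PSpace} algorithm, all words at recursion depth $N$ are tails.
We identify them by their types and look up the answer in a fixed table.

In the NP algorithms, the subquery of \eqref{eq:path} starting with $\rho_N$,
or of \eqref{eq:chain} starting with $u_N$, is only evaluated on tails. For
each set of tails definable by a path query (or chain), fix one that defines
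it, and substitute the appropriate one for that subquery. This gives
$k\le N+O(1)$. For path queries, we can again restrict to the atoms of $\TO$
and $E$; for chains, we apply Lemma~\ref{lem:common}. The resulting separators
have polynomial size.
\end{proof}

\section{Conclusions}

We have derived the complexity bounds of \citet{F23} for empty and Horn
ontologies from direct reductions, leftmost matching and one recursion. The
gaps in the two tables remain. Lemma~\ref{lem:rec} shows why the polynomial
algorithm for $\Q[\Us]$ does not extend to $\Q[\U]$: the set $\End(f)$ is never
larger than $S$, while $\Mid(f)$ can be. It would be interesting to know
whether this growth makes $\Q[\U]$ intractable with a bounded number of
positive examples.

\appendix
\section{Lower Bounds with a Fixed Signature}

Theorem~\ref{thm:main} places no bound on the number of atoms, and its proof
does not need this appendix. As \citet{J24} point out, however, the known
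hardness results for $\nxt\Diamond$-queries hold with a bounded signature.
Lemma~\ref{lem:twopos} uses three atoms. The following substitute for
Lemma~\ref{lem:oneneg} uses two, so three atoms suffice for every lower bound
in Table~\ref{tab:free}. The pair $Z,Z'$ is adapted from \citet{F23}.

Let $\sigma_{ji}\subseteq V$ be the set of values of $v_i$ that make a literal
of $c_j$ true, and put
\[
Y_j=\emptyset\,\sigma_{j1}V\sigma_{j2}V\dots V\sigma_{jn},\qquad
Z=\emptyset\,(\emptyset^nV)^n,\qquad
Z'=\emptyset\,(\emptyset^nV)^{n-1}.
\]

\begin{lemma}
Let $\Qp[\Diamond]\subseteq\Q\subseteq\Q[\Us]$. Then $\Phi$ is satisfiable iff
$(\{P,Z,Y_1,\dots,Y_m\},\{Z'\})$ is $\Q$-separable.
\end{lemma}
\begin{proof}
For an assignment $a$, the query
$\pi_a=\Diamond(a_1\land\Diamond(a_2\land\dots\land\Diamond a_n))$ is true in
$P$ and $Z$ and false in $Z'$. It is true in $Y_j$ iff $a$ satisfies $c_j$.
Indeed, if $a_i\in\sigma_{ji}$, use this letter and the $n-1$ displayed letters
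$V$. If there is no such $i$, then by induction $a_i$ cannot be matched before
position $2i$, so $a_n$ cannot be matched at all. It remains to show that every
separator $\varkappa\in\Q[\Us]$ implies some $\pi_a$. By Lemma~\ref{lem:depth}
for $P$, we may assume that $\varkappa$ has depth at most $n$.

The words $Z$ and $Z'$ differ only at position $s=n(n+1)$. Starting with
$\varkappa_0=\varkappa$ and $s_0=0$, we construct subqueries $\varkappa_i$ and
positions $s_i\le s$ such that $Z[s_i]\models\varkappa_i$ and
$Z'[s_i]\not\models\varkappa_i$. If $s_i<s$, then some conjunct
$\lambda\U\varkappa_{i+1}$ of $\varkappa_i$ is false in $Z'[s_i]$. Let
$s_{i+1}$ be the first position after $s_i$ at which $\varkappa_{i+1}$ is true
in $Z$. As $\varkappa_{i+1}$ is not valid, $s_{i+1}\le s$. The flat query
$\lambda$ is true at the intermediate positions in both words, so
$Z'[s_{i+1}]\not\models\varkappa_{i+1}$. Moreover, $s_{i+1}\le s_i+n+1$,
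because $Z[\ell+n+1]\subseteq Z[\ell]$ for $\ell\ge1$. By the depth bound, the
construction reaches $s$ within $n$ steps. Hence $s_i=i(n+1)$ for all $i\le n$,
and $Z[s_i-1]\not\models\varkappa_i$ for $1\le i\le n$.

Next, a query of depth less than $r$ that is true in a word $\emptyset^rw$ is
also true in $\emptyset^{r+1}w$. This is clear for flat queries and is
preserved by $\land$. If $\varphi\U\psi$ is true in $\emptyset^rw$, then $\psi$
or $\varphi$ is true in $\emptyset^{r-1}w$, and so, by induction, in
$\emptyset^rw$. In either case $\emptyset^{r+1}w\models\varphi\U\psi$.

Finally, let $1\le i\le n$ and write $Z[s_i]=V\emptyset^nw$. If $\varkappa_i$
had no atom as a conjunct, it would be true in $\emptyset^{n+1}w$, hence in
$\emptyset^{n+2}w$, and hence in $Z[s_i-1]$ by monotonicity. This is a
contradiction. So each $\varkappa_i$ has a conjunct $a_i\in V$, and $\varkappa$
implies $\pi_a$.
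\end{proof}

\end{document}
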